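# A Short Proof of a Corrected Regret Bound for Adaptive Diffusion of Sensitive Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu et al. limit the spread of sensitive information in a partly unknown network with an $\varepsilon$-greedy combinatorial bandit algorithm, ADSN. Their main theorem states that its expected regret over $T$ rounds is $O(M'\sqrt T)$, where $M'$ is the number of base-arms. We show that this is false without qualification, and we give a short proof of a corrected statement. For a fixed network with fixed weights and sub-Gaussian rewards, the regret is at most $2\varepsilon_0hM'\sqrt T+o(\sqrt T)$, where $\varepsilon_0$ is the exploration parameter and $h$ bounds the absolute mean rewards. This holds if exploitation minimizes the estimated reward exactly, as the original analysis presumes. For the published greedy exploitation, it holds when all edge weights are equal, and on every network when the benchmark is the greedy solution under the true means. The proof rests on one counting inequality and lets base-arms appear and disappear adaptively. Two examples show why qualifications are needed. Greedy exploitation has linear regret on a path with four edges, and even exact exploitation has worst-case regret of order $T^{3/4}$.

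**Index Terms**—Information diffusion, online social networks, combinatorial bandits, $\varepsilon$-greedy, regret analysis

## 1 Introduction

A social network carries rumors and private content over the same links as useful information, so blocking links suppresses both. Wu et al. [1] propose to redistribute diffusion probabilities instead, moving probability from links that lead to influential users onto links that lead to less influential ones. When the influence of some users is unknown, their algorithm ADSN learns it while acting. Their main result [1, Theorem 1] bounds the expected regret of ADSN by $O(M'\sqrt T)$.

The only earlier arguments for this bound that we know of are the one in [1] and its precursor in [2]. Both use confidence intervals, and the proof in [1] has two gaps. First, it presumes that exploitation does at least as well on the estimates as the optimal super-arm does, which the published greedy procedure does not guarantee. Second, inequality (3) in its Lemma B.3 drops a term from an upper bound because the term is nonnegative. That term is the amount by which the optimal base-arms are overestimated. It matters, because an overestimated arm may be ignored by exploitation and so remain overestimated.

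We avoid confidence intervals by counting. In expectation, an arm can be played only a bounded number of times while its estimate is inaccurate. Whenever an available arm is inaccurate, exploration has a known chance of playing it. Rounds with an inaccurate estimate must therefore be rare.

Our contributions are the following.

(1) We prove the $O(M'\sqrt T)$ bound on every fixed network with sub-Gaussian rewards in three settings: exact exploitation, greedy exploitation with equal weights, and greedy exploitation against the greedy benchmark (Theorem 1). The proof is self-contained and uses two short lemmas. The leading term has no logarithm and no dependence on reward gaps.

(2) We show that the published algorithm can have linear regret against the optimal super-arm (Theorem 2). Thus **we do not prove the unrestricted statement of [1], because it is false.**

(3) We show that the remainder in Theorem 1 must depend on the network. With exact exploitation and a bounded number of arms, the worst-case regret has order $T^{3/4}$ (Theorem 3).

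Section 2 fixes the model, Section 3 proves the bound, and Section 4 establishes its limits. Section 5 discusses earlier work and Section 6 concludes.

## 2 Preliminaries

### 2.1 Network Model

The network is a finite directed graph in which edge $e$ has diffusion probability $w_e\in(0,w_{\max}]$. The weights are fixed; if they are drawn at random, we condition on them. The *diffusion ability* $D_e$ is the total weight of the edges leaving the head of $e$.

The *target edges* of round $t$ are the edges whose source holds sensitive information at the start of that round. We use only that they are determined by the history before round $t$. Theorem 1 therefore covers any rule by which information spreads or expires.

### 2.2 Bandit Model

Fix a granularity $\Delta_p>0$. A *base-arm* $i=(a,b,q)$ consists of two distinct edges and a positive integer $q$ with $q\Delta_p\le\min\{w_a,1-w_b\}$. It moves probability $q\Delta_p$ from $a$ to $b$, and its mean reward is
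$$\theta(i)=q\Delta_p(D_b-D_a).$$
As in [1], rewards are to be *minimized*. Let $N$ be the number of base-arms in the whole network, and let $h=\max_i|\theta(i)|$. Then $h\le w_{\max}\max_eD_e$.

A base-arm is *available* when both of its edges are target edges. Let $A_t$ be the set of arms available in round $t$, and put
$$M'=\mathbb E\max_{t\le T}|A_t|.$$
If the target set only grows, $M'$ is the expected number of base-arms in round $T$.

A *super-arm* is a possibly empty set of base-arms, no two of which share an edge. For a function $x$ on base-arms, write $x(S)=\sum_{i\in S}x(i)$. Any two super-arms $S,S'\subseteq A_t$ satisfy
$$\theta(S)-\theta(S')\le h|A_t|\le hN. \tag{1}$$

Playing a super-arm reveals one reward for each of its members. We take this reward model from [1], together with its concentration assumption, which we state for a fixed sample size.

**Assumption 1 (Sub-Gaussian rewards).** *For each base-arm $i$ of unknown mean, each integer $s\ge1$ and each $u>0$, the probability that $i$ is played at least $s$ times and the average of its first $s$ rewards differs from $\theta(i)$ by at least $u$ is at most $2e^{-su^2/(2\sigma^2)}$.*

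This holds, for example, if the rewards of each arm $i$ are i.i.d. $\mathcal N(\theta(i),\sigma^2)$. Different arms need not be independent.

### 2.3 Problem Formulation

At the start of round $t$, ADSN holds an estimate $\mu_t(i)$ for each available arm. The estimate is $\theta(i)$ if that mean is known. Otherwise it is the average of the rewards observed from $i$, or an arbitrary initial value if there are none.

Fix $\varepsilon_0\in(0,1]$. With probability $\varepsilon_t=\varepsilon_0/\sqrt t$, ADSN *explores*: it draws a uniformly random arm of $A_t$ and extends it to a super-arm. The coin and the draw use fresh randomness. Otherwise it *exploits*. We consider two exploitation rules, each with arbitrary tie-breaking.

- **Greedy** ([1, Algorithm 4]). Scan $A_t$ in nondecreasing order of $\mu_t$, stopping at the first positive estimate. Keep each scanned arm that shares no edge with those already kept.
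- **Exact.** Choose a super-arm $S\subseteq A_t$ minimizing $\mu_t(S)$. This guarantees property (2) assumed in [1, Appendix B.1]. It is a maximum-weight matching problem whose vertices are the target edges, so it takes polynomial time [3].

Let $S_t$ be the super-arm played, with $S_t=\varnothing$ if $A_t=\varnothing$. We compare it with two benchmarks. The first, $\mathrm{OPT}_t$, is the minimum of $\theta(S)$ over super-arms $S\subseteq A_t$. The second, $B_t$, is the value $\theta(S)$ obtained by running the rule in use on $A_t$ with the true means, under the least favorable tie-breaking. Define
$$R_T=\sum_{t=1}^T\big(\theta(S_t)-\mathrm{OPT}_t\big),\qquad \widetilde R_T=\sum_{t=1}^T\big(\theta(S_t)-B_t\big).$$
The first sum is the regret against the optimal super-arm [1, Section 4.1]. Under Greedy, the second is the regret against ADFN, the algorithm that [1] uses on fully-known networks.

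## 3 Performance Analysis on a Fixed Network

### 3.1 The Regret Bound

**Theorem 1.** *Fix a network and its weights, and suppose Assumption 1 holds. Under either exploitation rule, as $T\to\infty$,*
$$\mathbb E\widetilde R_T\le 2\varepsilon_0hM'\sqrt T+o(\sqrt T),$$
*where the remainder depends on the instance. The same bound holds for $\mathbb ER_T$ if*

*(a) the rule is Exact, or*

*(b) the rule is Greedy and all edges have the same weight.*

Case (b) is the setting of the experiments in [1]. Since $M'$ is nondecreasing in $T$, the theorem gives the bound $3\varepsilon_0hM'\sqrt T$ for all sufficiently large $T$. (If $h=0$, or if $M'$ is always zero, there is no regret.) This is the claimed $O(M'\sqrt T)$, with the range of the rewards absorbed into the constant as in [1].

### 3.2 Counting Inaccurate Rounds

Let $\rho_t=\max_{i\in A_t}|\mu_t(i)-\theta(i)|$ be the largest estimation error in round $t$, with $\rho_t=0$ if $A_t=\varnothing$.

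**Lemma 1.** *For every $u>0$,*
$$\sum_{t\ge1}\varepsilon_t\,\mathbb P(\rho_t\ge u)\le N^2\Big(1+\frac{4\sigma^2}{u^2}\Big).$$

*Proof.* Let $Z$ count the pairs $(i,t)$ with $i\in S_t$ and $|\mu_t(i)-\theta(i)|\ge u$.

The event $\{\rho_t\ge u\}$ is determined before round $t$. On this event, with conditional probability at least $\varepsilon_t/N$, the algorithm explores and draws an arm whose error is at least $u$. Hence
$$\mathbb EZ\ge\frac1N\sum_{t\ge1}\varepsilon_t\,\mathbb P(\rho_t\ge u).$$

Arms of known mean contribute nothing to $Z$. Any other arm gains one sample each time it is played, so it contributes at most once for each sample size $s=0,1,2,\dots$. By Assumption 1 and the inequality $\sum_{s\ge1}e^{-sx}\le1/x$,
$$\mathbb EZ\le N\Big(1+\sum_{s\ge1}2e^{-su^2/(2\sigma^2)}\Big)\le N\Big(1+\frac{4\sigma^2}{u^2}\Big).\qquad\square$$

### 3.3 Exploitation with Accurate Estimates

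We may assume $h>0$. Let $\gamma$ be the smallest positive difference between the means of two super-arms of the network, and put $\delta=\gamma/N$.

**Lemma 2.** *If round $t$ exploits and $\rho_t<\delta$, then $\theta(S_t)$ equals the value of some run of the same rule on $A_t$ with the true means. In particular, $\theta(S_t)\le B_t$.*

*Proof.* For super-arms $S,S'\subseteq A_t$,
$$\theta(S)<\theta(S')\quad\Longrightarrow\quad\mu_t(S')-\mu_t(S)\ge\gamma-N\rho_t>0.$$
So every minimizer of $\mu_t$ minimizes $\theta$, which settles Exact.

For Greedy, apply the implication to singletons and the empty set. The scanning order is then nondecreasing in $\theta$. Every arm of negative mean is scanned, and no arm of positive mean is kept. A run on the true means in the same order therefore keeps the same arms of negative mean. Any other arm kept by either run has mean zero. $\square$

### 3.4 Proof of Theorem 1

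Put $p_t=\mathbb P(\rho_t\ge\delta)$. By (1) and Lemma 2,
$$\theta(S_t)-B_t\le h|A_t|\,\mathbf 1\{\text{round }t\text{ explores}\}+hN\,\mathbf 1\{\rho_t\ge\delta\}.$$
The exploration coin is independent of $A_t$, and $\sum_{t\le T}\varepsilon_t\le2\varepsilon_0\sqrt T$. Thus
$$\mathbb E\widetilde R_T\le2\varepsilon_0hM'\sqrt T+hN\sum_{t\le T}p_t. \tag{2}$$
Lemma 1 shows that $\sum_tp_t/\sqrt t$ converges. By dominated convergence,
$$\frac1{\sqrt T}\sum_{t\le T}p_t=\sum_{t\le T}\sqrt{\frac tT}\cdot\frac{p_t}{\sqrt t}\longrightarrow0. \tag{3}$$
This proves the bound on $\mathbb E\widetilde R_T$.

It remains to check that $B_t=\mathrm{OPT}_t$ in cases (a) and (b). In case (a) this is the definition. In case (b), every pair of edges allows the same maximum transfer $c$. List the abilities of the $n$ target edges as $D_{(1)}\ge\dots\ge D_{(n)}$. A super-arm with $j$ arms of negative mean has value at least
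$$-c\sum_{l\le j}\big(D_{(l)}-D_{(n+1-l)}\big)\ \ge\ -c\sum_{l\le n/2}\big(D_{(l)}-D_{(n+1-l)}\big).$$
Greedy on the true means attains the right-hand side. Each arm it keeps is a best arm on the unused edges, so it repeatedly moves $c$ from the largest remaining ability to the smallest, until no difference remains. $\square$

**Remark.** There is also a bound for every $T$. Since $\varepsilon_t\ge\varepsilon_0/\sqrt T$ for $t\le T$, Lemma 1 gives
$$\sum_{t\le T}\mathbb P(\rho_t\ge u)\le\frac{N^2\sqrt T}{\varepsilon_0}\Big(1+\frac{4\sigma^2}{u^2}\Big). \tag{4}$$
Taking $u=\gamma/N$ makes the last term of (2) explicit.

## 4 Limits of the Regret Bound

In both examples below, every node with an outgoing edge is sensitive from the start, and its information never expires. All edges are therefore target edges in every round.

### 4.1 Greedy Exploitation against the Optimum

**Theorem 2.** *Let $\Delta_p\le1/10$. There is a network with four edges on which ADSN with Greedy satisfies*
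$$\mathbb ER_T\ge\Delta_p^2T-O(\sqrt T),$$
*for any rewards obeying Assumption 1 and any choice of which means are unknown.*

*Proof.* Take a directed path with consecutive edges $1,2,3,4$ and weights $(3,4,2,1)\Delta_p$. The abilities are $(4,2,1,0)\Delta_p$. The table gives the best arm on each pair of edges, in units of $\Delta_p^2$.

| Transfer | $1\to2$ | $1\to3$ | $1\to4$ | $2\to3$ | $2\to4$ | $3\to4$ |
|---|---|---|---|---|---|---|
| Mean | $-6$ | $-9$ | $-12$ | $-4$ | $-8$ | $-2$ |

On the true means, Greedy takes $1\to4$ and then $2\to3$, for a total of $-16$. The super-arm $\{1\to3,\,2\to4\}$ has total $-17$.

By Lemma 2, every exploiting round with $\rho_t<\delta$ has regret at least $\Delta_p^2$. By (4) and $\sum_{t\le T}\varepsilon_t\le2\varepsilon_0\sqrt T$, the expected number of other rounds is $O(\sqrt T)$. Their regret is nonnegative. $\square$

**Remark.** Increasing the weights by sufficiently small amounts preserves the set of arms, the choices of Greedy, and its strict suboptimality. Suppose the weights are independent and uniform on $(0,w_{\max})$, as in [1], with $w_{\max}=5\Delta_p$. Then linear regret occurs on a set of weights of positive probability. By Fatou's lemma, the regret averaged over the weights is linear as well.

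### 4.2 Dependence on the Network

**Theorem 3.** *Fix $\sigma>0$ and $\varepsilon_0\in(0,1]$.*

*(a) Under Assumption 1, ADSN with Exact satisfies, on every network and for every $T$,*
$$\mathbb ER_T\le\frac{4\sigma N^2}{\sqrt{\varepsilon_0}}\,T^{3/4}+\Big(2\varepsilon_0hN+\frac{hN^3}{\varepsilon_0}\Big)\sqrt T.$$

*(b) Fix $\Delta_p\le1/4$. For each sufficiently large $T$ there is a network with $N=M'=2$, $h\le\Delta_p^2$ and Gaussian rewards of variance $\sigma^2$ on which, under either rule,*
$$\mathbb ER_T=\mathbb E\widetilde R_T\ge c_0\,\sigma\,T^{3/4}/\sqrt{\varepsilon_0}.$$
*Here $c_0>0$ is an absolute constant.*

*Proof of (a).* Exploration costs at most $2\varepsilon_0hN\sqrt T$ in expectation. In an exploiting round $S_t$ minimizes $\mu_t$, so the regret is at most $N\rho_t$. By (1), it is also at most $Nh$. With $K=N^2\sqrt T/\varepsilon_0$, inequality (4) gives
$$\sum_{t\le T}\mathbb E\min\{\rho_t,h\}\le\int_0^h\min\Big\{T,\ K+\frac{4\sigma^2K}{u^2}\Big\}\,du\le Kh+4\sigma\sqrt{KT}.$$
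Multiply by $N$ and add the cost of exploration. $\square$

*Proof of (b).* Put $n=\lceil2\varepsilon_0\sqrt T\rceil$ and $\eta=\sigma/(3\sqrt n)$, with $T$ large enough that $\eta<\Delta_p^2$. Take a directed cycle with two edges, of weights $w_1=\Delta_p+\eta/\Delta_p$ and $w_2=\Delta_p$. Then $D_1=w_2$ and $D_2=w_1$.

There are exactly two base-arms, with means $\eta$ and $-\eta$, and they cannot be played together. Let both means be unknown, and call the arm of mean $-\eta$ *good*. We have $B_t=\mathrm{OPT}_t=-\eta$, so each round that omits the good arm has regret at least $\eta$.

Draw the rewards of the good arm in advance, i.i.d. $\mathcal N(-\eta,\sigma^2)$ and independent of the exploration coins. Write the sum of the first $s$ rewards as $W_s-s\eta$. Let $F$ be the event
$$W_n>3\sigma\sqrt n\quad\text{and}\quad\max_{n\le s\le3n}|W_s-W_n|<2\sigma\sqrt n.$$
The first condition has probability $p=\mathbb P(\mathcal N(0,1)>3)$. The second is independent of the first. By Kolmogorov's maximal inequality, it fails with probability at most $2n\sigma^2/(4n\sigma^2)=1/2$. Hence $\mathbb P(F)\ge p/2$.

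On $F$, for $n\le s\le3n$, we have $W_s>\sigma\sqrt n\ge s\eta$. So the good arm has a positive estimate whenever its sample size lies in $[n,3n]$. Neither rule selects an arm with a positive estimate.

Let $X$ be the number of exploring rounds up to $T$. It is independent of $F$ and has mean at most $n$, so Markov's inequality gives
$$\mathbb P\big(F\cap\{X<2n\}\big)\ge p/4.$$
On this event the good arm is played fewer than $3n$ times, because raising its sample size from $n$ to $3n$ would require $2n$ explorations. Therefore
$$\mathbb ER_T\ge\frac p4\,\eta\,(T-3n).$$
For large $T$ we have $n\le3\varepsilon_0\sqrt T$ and $T-3n\ge T/2$, and the claim follows. $\square$

Part (b) rules out any bound of order $\sqrt T$, even with logarithmic factors, whose constant depends only on $\sigma$, $\varepsilon_0$, the number of arms and a bound on the means. This includes the explicit bound in equation (8) of the supplement to [1]. It does not conflict with Theorem 1, because the network in (b) depends on $T$.

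## 5 Related Works

The model and the algorithm are due to Wu et al. [1]. They build on the BLAG algorithm of Lu et al. [2], whose bound includes an approximation factor for exploitation. Chen, Wang and Yuan [4] developed the general framework of combinatorial bandits with approximation oracles. Measuring regret against the greedy solution, as $\widetilde R_T$ does under Greedy, follows Lin, Li and Chen [5] and Kong et al. [6].

The classical analysis of $\varepsilon$-greedy, by Auer, Cesa-Bianchi and Fischer [7], treats a fixed set of arms. It first uses Bernstein's inequality to show that each arm has been explored often, and then bounds the estimation error. Lemma 1 needs no lower bound on sample sizes, which is why changing availability requires no extra work.

The ingredients of Lemma 1 are known. Summing over sample sizes is a standard device; see, for example, [8, Lemma 3]. The closest statement we know is Lemma 5 of Combes et al. [9], restated in [10, Lemma E.1]. It bounds the expected number of inaccurate rounds when an arm is sampled with probability at least a fixed constant. Lemma 1 is a variant for a decaying probability, proved by a direct count. Dann et al. [11] use a related principle to bound the number of poor episodes of $\varepsilon$-greedy reinforcement learning. Step (3) is a case of Kronecker's lemma.

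The exponent $3/4$ in Theorem 3 is what the usual trade-off between exploration and estimation error [12, Chapter 1] predicts for this schedule. Optimistic algorithms avoid it. With an exact oracle, a fixed set of arms and bounded rewards, CombUCB1 has a gap-free bound of order $\sqrt{T\log T}$ [13].

## 6 Conclusion and Future Work

On a fixed network with sub-Gaussian rewards, one counting inequality shows that ADSN stays within $O(M'\sqrt T)$ of what its own exploitation rule achieves with the true means. This is a bound against the optimal super-arm when exploitation is exact or all weights are equal. The unrestricted claim fails for two separate reasons: greedy matching can be suboptimal, and the exploration schedule is too sparse for a uniform $\sqrt T$ bound. We leave open the best dependence on the number of arms in Theorem 3(a), and the regret of exact exploitation averaged over random weights.
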